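# The range of the white Wishart tail approximation for non-Gaussian data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be an $n\times p$ matrix with i.i.d. real entries from a fixed law with mean zero and variance one, where $n\to\infty$ and $p/n\to\infty$. For Gaussian entries, Jiang, Leder and Xu approximated the probability that the largest eigenvalue of $XX^\top$ exceeds $px$, with $x>1$ fixed. We determine when the Gaussian probability remains correct up to a factor $1+o(1)$. For a non-Gaussian law, this happens for every $x>1$ if and only if the law is sharp sub-Gaussian and $p=o(n^{k-1})$, where $2k$ is the order of its first nonzero cumulant after the variance.

For these sharp sub-Gaussian laws we obtain an exact asymptotic formula for the ratio of the two probabilities, however fast $p$ grows. We also describe the leading eigenvector given the rare event. Its coordinates change from Gaussian to two-valued when $p$ is of order $n^k$. If the law is asymmetric, with first nonzero odd cumulant of order $j$, their signs align when $p$ is of order $n^{j-1}$.

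## 1. Introduction

The largest eigenvalue of a sample covariance matrix is a standard statistic for detecting a signal in noise. When many tests are run together, its null distribution is needed far in the tail, where relative error is the appropriate measure of accuracy. Such tail probabilities are usually computed under a Gaussian model, even for discrete data such as genotypes. This paper quantifies the error of that substitution when the number of variables is much larger than the number of observations.

### 1.1. Problem setting and related studies

Let $\mu$ be a law on $\mathbb R$ with mean zero and variance one, and let $X$ be an $n\times p$ matrix with i.i.d. entries of law $\mu$. Denote its columns by $\xi_1,\dots,\xi_p$ and the eigenvalues of $W=XX^\top$ by $\lambda_1\ge\dots\ge\lambda_n$. We write $P_\mu$ for the law of $X$, and $P_G$ when $\mu=N(0,1)$. Our subject is
$$R_{n,p}(x)=\frac{P_\mu(\lambda_1>px)}{P_G(\lambda_1>px)}.$$
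Throughout, $\mu$ and $x>1$ are fixed, $n\to\infty$ and $p/n\to\infty$.

Jiang, Leder and Xu (2017, Theorem 1) found an explicit asymptotic equivalent of the denominator when $p/n^{5/3}\to\infty$. For all $p/n\to\infty$, their theorem gives
$$\log P_G(\lambda_1>px)=-\frac p2(x-1-\log x)+\frac n2\log\frac pn+O(n+\log p).\tag{1}$$
They also simulated binomial and $t$-distributed entries. They found the Gaussian values to be of practical use, but expected the universality class of their approximations to be small. They did not identify that class.

Earlier work on non-Gaussian entries at this depth of the tail concerns the leading exponential rate. Fey, van der Hofstad and Klok (2008) treated fixed $n$, and also $n=o(p/\log\log p)$ for bounded symmetric entries. For random signs and fixed $n$, they identified $n^{-1/2}(1,\dots,1)$ as an optimal direction.

When $p/n$ has a finite limit, Guionnet and Husson (2020) proved that sharp sub-Gaussian entries give the Gaussian rate, under a concentration assumption. Husson and McKenna (2023) extended this to generalized sample covariance matrices. For Wigner matrices, Augeri, Guionnet and Husson (2021) and Cook, Ducatez and Guionnet (2023) showed that other sub-Gaussian laws can give different rates and localized eigenvectors. In our setting, equality of rates says only that $R_{n,p}(x)=e^{o(p)}$.

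### 1.2. Our contributions

We compute $R_{n,p}(x)$ up to a factor $1+o(1)$ for every sharp sub-Gaussian law, including discrete ones. This gives a sharp lower bound on the error of the Gaussian approximation and leads to a complete description of its universality class. No fixed non-Gaussian law belongs to the class over the whole range $p/n^{5/3}\to\infty$. For each polynomial growth rate of $p$, however, we exhibit a finitely supported law that does belong to it. We also find two transitions of the conditioned eigenvector, neither of which affects the leading exponential rate.

The proof starts from the change of measure of Guionnet and Husson (2020), which tilts the matrix in a random direction. To reach relative error $o(1)$, we prove a local limit theorem for $\lambda_1$ on intervals of constant length, although its fluctuations have order $\sqrt p$. We also analyze the law of the random direction for all growth rates of $p$.

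Section 2 states the results, and Section 3 compares them with published simulations. Section 4 proves the theorems, using lemmas proved in Appendix A.

We write $a_n\sim b_n$ if $a_n/b_n\to1$. Positive constants $c,C$ may depend on $\mu$ and $x$ and may change between occurrences. The uniform probability measure on the unit sphere of $\mathbb R^n$ is denoted by $dv$. The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$.

## 2. Main results

### 2.1. Sharp sub-Gaussian laws

Let $\Lambda(s)=\log\int e^{sy}\mu(dy)$, and let $\kappa_r$ be the cumulants of $\mu$. The law is *sharp sub-Gaussian* if
$$\psi(s):=s^2/2-\Lambda(s)\ge0\qquad\text{for all }s\in\mathbb R.$$
If such a law is not Gaussian, expansion at zero shows that its first nonzero cumulant after the variance is negative and has even order $2k\ge4$. We then say that $\mu$ has *order* $k$. If $\mu$ is asymmetric, let $j>2k$ be the order of its first nonzero odd cumulant. For $\ell>1$, put
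$$a(\ell)=\frac{|\kappa_{2k}|(\ell-1)^k}{2^kk!},\qquad b(\ell)=\frac{(2j-1)!!\,\kappa_j^2(\ell-1)^j}{(j!)^2}.$$
For symmetric $\mu$, all terms involving $j$ are taken to be zero.

Every order occurs. Let $\mu$ be the $k$-point Gauss quadrature rule for $N(0,1)$, with $k\ge2$. The quadrature remainder is nonnegative for $e^{sy}$ and equals $k!$ for $y^{2k}$. Hence $\mu$ is sharp sub-Gaussian with $\kappa_{2k}=-k!$. For $k=2$ it is a random sign. For $k=3$ it gives mass $2/3$ to zero and $1/6$ to each of $\pm\sqrt3$.

Every odd $j>2k$ also occurs. Let $f(s)=(s^k+s^{j-k})^2$, and let $\varphi_w$ be the $N(0,w)$ density. For small $\eta>0$, the function $\varphi_1-\eta f(-d/dy)\varphi_{1/2}$ is a probability density. Its Laplace transform is $e^{s^2/2}-\eta f(s)e^{s^2/4}$, so it has the required $k$ and $j$.

### 2.2. Tail probability approximation

For $\ell>1$, let $\theta=(1-1/\ell)/2$ and $h\sim N(0,\ell-1)$. Define
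$$U(v)=-\log E\exp\Big\{-\sum_{i=1}^n\psi(hv_i)\Big\},\qquad Z(\ell)=\int e^{-pU(v)}dv,$$
$$\Psi_G(\ell)=-\theta px+\frac{n-1}2\log\theta+\frac p2\log\ell,\qquad \Psi_\mu(\ell)=\Psi_G(\ell)+\log Z(\ell).$$

**Theorem 1.** *If $\mu$ is sharp sub-Gaussian, then*
$$R_{n,p}(x)\sim\exp\Big\{-\frac{\kappa_4}4+\min\Psi_\mu-\min\Psi_G\Big\},$$
*where the minima are over $\ell\in[(1+x)/2,\,2x]$.*

To evaluate this expression, let $\nu_\tau$, for $0<\tau<\infty$, have density proportional to $\exp(\alpha z^2-\tau z^{2k})$. Here $\alpha$ is the unique real number for which the second moment is one. Put
$$\Phi_k(\tau)=\frac1\tau\Big\{\frac12\log(2\pi e)+\alpha-\log\int e^{\alpha z^2-\tau z^{2k}}dz\Big\}.$$
Set $\nu_0=N(0,1)$, $\Phi_k(0)=(2k-1)!!$ and $\Phi_k(\infty)=1$. Lemma 2 shows that $1\le\Phi_k\le(2k-1)!!$. Finally, let $I_n$ be the Cramér rate function of $n^{-1}(X_{11}+\dots+X_{n1})^2$.

**Theorem 2.** *Let $\mu$ be sharp sub-Gaussian of order $k$.*

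*(i) If $a(x)p/n^k\to\tau\in[0,\infty]$, then*
$$\log R_{n,p}(x)=-\big(\Phi_k(\tau)+o(1)\big)\frac{a(x)\,p}{n^{k-1}}+o(1).$$

*(ii) For all $p/n\to\infty$,*
$$\log P_\mu(\lambda_1>px)=-pI_n(x)+\frac n2\log\min\Big\{\frac pn,\,n^{k-1}\Big\}+O(n+\log p).$$

*(iii) If $k=2$ and $p=o(n^{3/2})$, then*
$$R_{n,p}(x)\sim\exp\Big\{\kappa_4\Big(\frac{3(x-1)^2p}{8n}-\frac{3x+1}4\Big)\Big\}.$$

**Remark 1.** The second term in (1) reflects the many directions in which a Gaussian matrix can develop a large eigenvalue at equal cost. By (ii), its non-Gaussian counterpart stops growing with $p$ once $p$ reaches $n^k$.

### 2.3. The range of the Gaussian approximation

**Theorem 3.** *(i) Let $\mu$ be sharp sub-Gaussian of order $k$, and fix $x>1$. Then $R_{n,p}(x)\to1$ if and only if $p/n^{k-1}\to0$. Also, $R_{n,p}(x)\to0$ if and only if $p/n^{k-1}\to\infty$.*

*(ii) If $\mu$ is not sharp sub-Gaussian, then $\liminf p^{-1}\log R_{n,p}(x)>0$ for all sufficiently large $x$.*

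**Remark 2.** Consider the range $p/n^{5/3}\to\infty$. The explicit formula of Jiang, Leder and Xu holds for a non-Gaussian law and every $x>1$ exactly when the law is sharp sub-Gaussian of order $k\ge3$ and $p=o(n^{k-1})$. It fails throughout this range for random signs. For the three-point law above, it holds exactly when $p=o(n^2)$.

### 2.4. The leading eigenvector given the rare event

Let $u$ be a unit eigenvector of $W$ for $\lambda_1$, chosen so that $\sum_iu_i\ge0$. For $0\le\gamma<\infty$, let $m_\gamma$ be the largest solution of $m=\tanh(\gamma m)$, and set $m_\infty=1$. Thus $m_\gamma>0$ exactly when $\gamma>1$.

**Theorem 4.** *Let $\mu$ be sharp sub-Gaussian of order $k$. Suppose that*
$$a(x)p/n^k\to\tau\in[0,\infty],\qquad b(x)p/n^{j-1}\to\gamma\in[0,\infty],$$
*with $\gamma=0$ for symmetric $\mu$. Given $\lambda_1>px$, the measure $n^{-1}\sum_i\delta_{\sqrt n u_i}$ converges weakly in probability to*
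$$\nu_\tau\quad\text{if }\tau<\infty,\qquad\qquad \frac{1+m_\gamma}2\,\delta_1+\frac{1-m_\gamma}2\,\delta_{-1}\quad\text{if }\tau=\infty.$$

**Remark 3.** For Gaussian entries the conditioned eigenvector is uniformly distributed, up to sign, for all $n$ and $p$. In contrast, take $k=2$ and $j=5$. The empirical law of the rescaled coordinates is Gaussian for $p\ll n^2$ and is that of balanced signs for $n^2\ll p\ll n^4$. One sign starts to dominate at $p\sim n^4/b(x)$, and $u$ approaches the constant vector for $p\gg n^4$.

## 3. Numerical study

Table 3 of Jiang, Leder and Xu (2017) reports simulated tail probabilities for $n=10$ and standardized Binomial$(N,1/2)$ entries. These laws have order two, with $\kappa_4=-2/N$. Each cell below gives the ratio of their binomial estimate to their Gaussian estimate, followed in parentheses by the value from Theorem 2(iii).

| $p$ | $x$ | $N=5$ | $N=10$ | $N=20$ |
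|---|---|---|---|---|
| 100 | 1.9 | 0.56 (0.58) | 0.80 (0.76) | 0.87 (0.87) |
| 100 | 2.0 | 0.42 (0.45) | 0.74 (0.67) | 0.85 (0.82) |
| 1000 | 1.25 | 0.62 (0.63) | 0.86 (0.79) | 0.95 (0.89) |
| 1000 | 1.28 | 0.46 (0.50) | 0.79 (0.71) | 0.95 (0.84) |
| 10000 | 1.07 | 0.71 (0.73) | 0.86 (0.85) | 0.93 (0.92) |
| 10000 | 1.08 | 0.53 (0.59) | 0.79 (0.76) | 0.89 (0.87) |

The binomial estimates use $10^5$ replications, so their relative standard errors range from about 2% to 13%. The formula reproduces the direction and approximate size of the discrepancies. This is only an illustration, since $n$ is small and $p$ exceeds $n^{3/2}$.

## 4. Proof of Theorems

**Outline of proofs.** Except in Theorem 3(ii), $\mu$ is sharp sub-Gaussian of order $k$. Put $t=px$ and let
$$\ell=x+O(n/p+1/n).\tag{2}$$
Writing $e^{\theta y^2}$ as a Gaussian Laplace transform gives
$$E\,e^{\theta(v^\top\xi_1)^2}=\ell^{1/2}e^{-U(v)}.\tag{3}$$
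With $T=v^\top Wv$, we can therefore define the probability measure
$$Q(dv,dX)=\frac{e^{\theta T}}{\ell^{p/2}Z(\ell)}\,dv\,P_\mu(dX).$$
Under $Q$, the vector $v$ has density $e^{-pU}/Z$. Given $X$, it has density $e^{\theta v^\top Wv}/S(W)$, where
$$S(W)=\int e^{\theta v^\top Wv}dv.$$
Given $v$, the columns are i.i.d. with law $\mu_v(d\xi)\propto e^{\theta(v^\top\xi)^2}\mu^{\otimes n}(d\xi)$. We write $E_v$ for expectation given $v$. Differentiating (3) shows that
$$E_vT=p\ell-p\,\partial_\theta U(v).\tag{4}$$

Set
$$L=n\log(p/n),\qquad\varepsilon=(L/p+1/n)^{1/(4k)}.$$
Then $n+\log p=O(L)$, $L=o(p)$, $\varepsilon\to0$ and $L+p/n=o(p\varepsilon^{2k})$. We use three terms.

- A quantity is *negligible* if it is $O(e^{-CL})$ for every $C$.
- A unit vector $v$ is *good* if $\|v\|_\infty\le\varepsilon$.
- Given $v$, a matrix $W$ is *regular* if $\|W/p-I-(x-1)vv^\top\|\le\varepsilon$.

A regular matrix has $\lambda_1/p=x+O(\varepsilon)$ and $\lambda_i/p=1+O(\varepsilon)$ for $i\ge2$. Its leading eigenvector is within $C\varepsilon$ of $\pm v$.

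Let $W_\perp$ be the compression of $W$ to $v^\perp$, and define
$$D(W)=d^{-1}\det(t-W_\perp)^{1/2}\,\mathbf 1\{\|W_\perp\|\le p(1+x)/2\}.$$
The constant $d$ is chosen so that $D$ has mean one under $P_G$. It depends only on $n,p,x$. The indicator equals one with $P_G$-probability tending to one, so $d=p^{(n-1)/2}e^{O(n)}$ and $D\le e^{Cn}$.

Lemmas 1–3 describe $v$ under $Q$. Lemma 5 evaluates $S(W)$, and Lemma 6 shows that $D$ is asymptotically constant. Lemma 7 is the local limit theorem for $\lambda_1$.

*Proof of Theorem 1.* By (4) and Lemmas 1(a) and 3(a),
$$\frac{d\Psi_\mu}{d\theta}=-t+\frac{n-1}{2\theta}+E^QT=p(\ell-x)+\frac{n-1}{2\theta}+O(p/n),\tag{5}$$
uniformly on the interval of minimization. For large $n$, a minimizer is therefore interior and satisfies (2) and
$$t=E^QT+\frac{n-1}{2\theta}.\tag{6}$$
We use this value of $\ell$.

Extend $P_\mu$ by drawing $v$, given $X$, from the density $e^{\theta v^\top Wv}/S(W)$. For any Borel sets $B=B_n$,
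$$P_\mu(\lambda_1>t,\ v\in B)=\ell^{p/2}Z(\ell)\,E^Q\big[S(W)^{-1};\ \lambda_1>t,\ v\in B\big].$$
By Lemma 5, $S(W)^{-1}\le e^{-\theta t+CL}$ when $\lambda_1>t$. By Lemmas 3(a) and 4(d), the event that $v$ is not good or $W$ is not regular thus contributes $e^{-\theta t}$ times a negligible quantity to the expectation.

On the remaining event, take residues at $\lambda_1$ in the identity $v^\top(z-W)^{-1}v=\det(z-W_\perp)/\det(z-W)$. This gives
$$\prod_{i\ge2}(\lambda_1-\lambda_i)=\frac{\det(\lambda_1-W_\perp)}{(u^\top v)^2}=(1+o(1))\det(t-W_\perp)\,e^{O(n/p)(\lambda_1-t)}.$$
Lemma 5 now yields, uniformly on that event,
$$S(W)^{-1}=(1+o(1))\frac{\sqrt\pi\,d\,\theta^{(n-1)/2}}{\Gamma(n/2)}\,e^{-\theta t}D(W)\,e^{-(\theta+o(1))(\lambda_1-t)}.$$
The fraction is $e^{O(L)}$, and $\theta\to(x-1)/(2x)$. Apply Lemma 7 with fixed rates on either side of this limit, and then let those rates approach the limit. We obtain
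$$P_\mu(\lambda_1>t,\ v\in B)=\frac{d\,\exp\{\min\Psi_\mu-\kappa_4/4\}}{(x-1)\sqrt p\,\Gamma(n/2)}\,\big(Q(v\in B)+o(1)\big).\tag{7}$$

The same argument applies to Gaussian entries, with every $v$ declared good. In that case $U=0$ and $\mu_v=N(0,I+(\ell-1)vv^\top)$. Thus $E_vT$ is constant, and Lemma 4 holds for all $v$. Take $B$ to be the whole sphere and divide the two versions of (7). ∎

*Proof of Theorem 2.* Let $\ell_\mu$ and $\ell_G$ be the two minimizers. Both satisfy (2), and
$$\log Z(\ell_\mu)\le\min\Psi_\mu-\min\Psi_G\le\log Z(\ell_G).\tag{8}$$
Part (i) follows from Theorem 1 and Lemma 3(c). The term $\kappa_4/4$ vanishes if $k\ge3$, and it is $o(p/n)$ if $k=2$.

For (ii), let $v^*=n^{-1/2}(1,\dots,1)$. By (3), the function
$$F(\theta)=-\theta t+\frac p2\log\ell-pU(v^*)$$
is convex. By Lemma 1(a), it has a minimizer satisfying (2), and its minimum is $-pI_n(x)$. Lemma 3(b) gives
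$$\Psi_\mu=F-\frac n2\log(1+p/n^k)+O(n+\log p)$$
at the minimizers of both functions. The same relation therefore holds between their minima. Insert it into (7), using $d/\Gamma(n/2)=(p/n)^{n/2}e^{O(n+\log p)}$.

For (iii), Jensen's inequality and Lemma 1(a) give $\log Z(\ell)\ge-3a(\ell)p/n-o(1)$. The set $\|v\|_\infty>n^{-1/4}$ has measure at most $2ne^{-\sqrt n/2}=o(Z)$. Outside it, $U\ge(a(\ell)-Cn^{-1/2})\sum_iv_i^4$. Lemma 2(a) gives the matching upper bound, so
$$\log Z(\ell)=-3a(\ell)p/n+o(1).$$
By (5), both minimizers equal $x-(n/p)\{x/(x-1)+o(1)\}$. They therefore satisfy
$$(\ell-1)^2p/n=(x-1)^2p/n-2x+o(1).$$
The claim follows from (8) and Theorem 1. ∎

*Proof of Theorem 3.* For (i), apply Theorem 2(i) along subsequences and use $1\le\Phi_k\le(2k-1)!!$.

For (ii), let $\Lambda^*$ be the Legendre transform of $\Lambda$. There is a $y\ne0$ with $\Lambda^*(y)<y^2/2$, since otherwise convex duality would give $\Lambda(s)\le s^2/2$ for all $s$. Let $r=\lfloor x/y^2\rfloor+1$, and let $\bar X$ be the average of the entries in the first $r$ rows. Then $\lambda_1\ge rp\bar X^2$, which exceeds $px$ when $\bar X$ is close enough to $y$. Cramér's theorem gives
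$$\liminf\frac1p\log P_\mu(\lambda_1>px)\ge-(x/y^2+1)\Lambda^*(y).$$
For large $x$, this exceeds the Gaussian limit $-(x-1-\log x)/2$ in (1). ∎

*Proof of Theorem 4.* By (7), the conditional law of $v$ given $\lambda_1>t$ is within $o(1)$ in total variation of its law under $Q$. The proof of (7) also shows that $W$ is regular with conditional probability tending to one. Hence $\min_\pm|u\pm v|\to0$ in conditional probability.

The quadratic Wasserstein distance between the empirical laws of $\sqrt n\,u$ and $\pm\sqrt n\,v$ is at most $|u\mp v|$. The result follows from Lemma 3(d) and the sign convention for $u$. ∎

## Appendix A. Auxiliary lemmas

Lemmas 1 and 3(a) hold uniformly for $\ell\in[(1+x)/2,2x]$. All other statements involving $\ell$ assume (2). We abbreviate $a=a(\ell)$ and $b=b(\ell)$.

For a unit vector $v$, let $\sigma_i\in\{\pm1\}$ be the signs of its coordinates. Put
$$\hat v=\frac\sigma{\sqrt n},\qquad m=\frac1n\sum_i\sigma_i,\qquad M=\sum_iv_i^{2k},\qquad V=M-n^{1-k},$$
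$$H=aV+\frac b2n^{2-j}(1-m^2),\qquad U^*=U(v^*).$$
For $w,w_0\ge0$, we have $w^k-w_0^k-kw_0^{k-1}(w-w_0)\ge w_0^{k-2}(w-w_0)^2$. Summing with $w=v_i^2$ and $w_0=1/n$ gives
$$V\ge n^{2-k}\sum_i(v_i^2-1/n)^2\ge n^{1-k}|v-\hat v|^2.\tag{9}$$

**Lemma 1.** *Let $\delta=\|v\|_\infty$.*

*(a) $cM\le U\le CM$, $\ |\partial_\ell U|\le CM$, and $U=aM+O(\sum_iv_i^{2k+2})$.*

*(b) $U-U^*=H+O(\delta H)$ and $\partial_\ell(U-U^*)=\partial_\ell H+O(\delta H)$.*

*Proof.* Let $y$ have law $\mu$. Hölder's inequality and the bound $P(|y|>z)\le2e^{-z^2/2}$ give $E[y^2e^{sy};|y|>3|s|]\le C$. Since $Ee^{sy}\ge1$, it follows that $0\le\Lambda''(s)\le9s^2+C$. Thus $\psi$, $s\psi'$ and $s^2\psi''$ are $O(s^4)$ on $\mathbb R$. In particular, the Taylor estimates at zero used below hold on all of $\mathbb R$.

Write $A(h,v)=\sum_i\psi(hv_i)$ and $r(v)=Ee^{-A(h,v)}=e^{-U(v)}$. Differentiating an expectation over $h$ in $\ell$ inserts the even, mean-zero factor
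$$\omega_1(h)=\frac{h^2-(\ell-1)}{2(\ell-1)^2}.$$

(a) We have $0\le A\le Ch^{2k}M$, and $A\ge ch^{2k}M$ for small $|h|$. These inequalities give $cM\le U\le CM$ and $\partial_\ell r=O(M)$. Symmetry of $h$ gives $EA=aM+O(\sum v_i^{2k+2})$. Finally, $U=EA+O(M^2)$ and $M^2\le\sum v_i^{2k+2}$.

(b) Let $\omega$ be either $1$ or $\omega_1$. Let $\psi_e,\psi_o$ be the even and odd parts of $\psi$, and put $c_0=|\kappa_{2k}|/(2k)!$ and $s=h/\sqrt n$.

*Step 1: comparison of $v$ with $\hat v$.* We have
$$\frac{d^2}{dw^2}\psi(h\sqrt w)=c_0h^{2k}k(k-1)w^{k-2}\big(1+O(|h|\sqrt w)\big).$$
Expand each $\psi(h\sigma_i\sqrt w)$ about $w=1/n$, with integral remainder, and use $\sum_i(v_i^2-1/n)=0$. This gives $A(h,v)-A(h,\hat v)=B_1+B_2$, where
$$B_1=\frac n2s\psi_o'(s)\sum_i(\sigma_i-m)\Big(v_i^2-\frac1n\Big),\qquad B_2=c_0h^{2k}V\big(1+O(|h|\delta)\big).$$
By Cauchy–Schwarz, (9) and $n^{k+1-j}\le\delta^4$,
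$$|B_1|\le C|h|^j\delta^2\sqrt{(1-m^2)V}.$$
Since $A\ge0$,
$$e^{-A(h,\hat v)}-e^{-A(h,v)}=e^{-A(h,\hat v)}(B_1+B_2)+O(B_1^2+B_2^2).$$
Multiply by $\omega$ and take expectations. The remainder contributes $O(\delta^2V)$, and $B_2$ contributes $c_0E[\omega h^{2k}]V+O(\delta V)$.

The function $B_1$ is odd in $h$, and the odd part of $e^{-A(h,\hat v)}$ is $O(|h|^jn^{1-j/2})$. Hence the contribution of $B_1$ is bounded in absolute value by
$$C\delta^2\sqrt{n^{2-j}(1-m^2)V}\le C\delta^2H.$$

*Step 2: comparison of $\hat v$ with $v^*$.* Put $z=n\psi_o(s)$, so that $|z|\le n\psi_e(s)$. The even part of $e^{-A(h,v^*)}-e^{-A(h,\hat v)}$ is
$$e^{-n\psi_e(s)}(\cosh z-\cosh mz).$$
It lies between $e^{-n\psi_e(s)}(1-m^2)z^2/2$ and $(1-m^2)z^2/2$. Its expectation against $\omega$ is therefore
$$\frac12n^{2-j}(1-m^2)\Big(\frac{\kappa_j^2}{(j!)^2}E[\omega h^{2j}]+O(1/n)\Big).$$

Together, the two steps show that $r(v^*)-r(v)=H+O(\delta H)$, and likewise for the derivative in $\ell$. By (a), $r\ge c$, $r=1+O(\delta^2)$ and $\partial_\ell r=O(\delta^2)$ at both $v$ and $v^*$. Passing to logarithms proves (b). ∎

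**Lemma 2.** *(a) We have $\int M\,dv=(2k-1)!!\,n^{1-k}(1+O(1/n))$. For $q\ge0$,*
$$\log\int e^{-qM}dv\le-q\int M\,dv+Cq^2n^{1-2k}.$$

*(b) For $0<\tau<\infty$,*
$$\frac1n\log\int e^{-\tau n^kM}dv\to-\tau\Phi_k(\tau),\qquad 1\le\Phi_k(\tau)\le(2k-1)!!.$$

*(c) For $0\le\tau<\infty$, let $Q_\tau\propto e^{-\tau n^kM}dv$. Let $f$ be bounded and measurable or, if $\tau>0$, equal to $z^{2k}$. For every $\eta>0$,*
$$Q_\tau\Big(\Big|\frac1n\sum_if(\sqrt n\,v_i)-\int f\,d\nu_\tau\Big|>\eta\Big)$$
*decays exponentially in $n$.*

*Proof.* (a) The mean follows from the moments of a beta distribution. Given $v_i^2$, the other coordinates are $\sqrt{1-v_i^2}$ times an independent uniform unit vector. Chebyshev's association inequality and induction therefore give
$$\int\prod_ie^{-qv_i^{2k}}dv\le\prod_i\int e^{-qv_i^{2k}}dv.$$
Now use $e^{-y}\le1-y+y^2/2$ and $\int v_1^{4k}dv=O(n^{-2k})$.

(b) We use the standard equivalence-of-ensembles argument. Under $Q_\tau$, the vector $\sqrt n\,v$ has the law of i.i.d. variables $z_i\sim\nu_\tau$ conditioned on $\sum z_i^2=n$. Let $f_r$ be the density of $z_1^2+\dots+z_r^2$. The density $f_2$ is bounded, so the standardized densities converge uniformly to the normal density (Petrov, 1975, Chapter VII). Thus $f_n(n)$ has order $n^{-1/2}$ and $\sup f_r=O(r^{-1/2})$.

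If $g_n$ is the $\chi_n^2$ density, polar coordinates give
$$\int e^{-\tau n^kM}dv=e^{-n\tau\Phi_k(\tau)}f_n(n)/g_n(n).$$
This proves the limit. The bounds on $\Phi_k$ follow from $M\ge n^{1-k}$ and Jensen's inequality.

(c) Any $r\le(n+1)/2$ of the conditioned variables have density $f_{n-r}(n-\sum z_i^2)/f_n(n)=O(1)$ with respect to $\nu_\tau^{\otimes r}$. Apply Chernoff's bound to each half of the coordinates. ∎

**Lemma 3.** *The following hold under $Q$.*

*(a) $E^QM\le Cn^{1-k}$, and the probability that $v$ is not good is negligible.*

*(b) $E^Q[e^{pH/4};v\text{ good}]\le e^{Cn}\sqrt p$, and*
$$\log Z=-pU^*-\frac n2\log(1+p/n^k)+O(n+\log p).$$

*(c) If $ap/n^k\to\tau\in[0,\infty]$, then $\log Z=-(\Phi_k(\tau)+o(1))ap/n^{k-1}$.*

*(d) Let $\tau,\gamma$ be as in Theorem 4. If $\tau<\infty$, the empirical law of $\sqrt n\,v$ converges in probability to $\nu_\tau$. If $\tau=\infty$, then $|v-\hat v|\to0$ and $|m|\to m_\gamma$ in probability.*

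*(e) $E^Q|E_vT-E^QT|=o(\sqrt p)$.*

*Proof.* (a) Tilting by $e^{-pU}$ lowers the mean of $U$, so $E^QU\le\int U\,dv\le Cn^{1-k}$. Jensen's inequality gives $Z\ge\exp(-Cpn^{1-k})$. Both claims follow from $U\ge cM\ge c\|v\|_\infty^{2k}$.

(b) Put $\vartheta=1+p/n^k$. A spherical cap of radius $r$ has measure at most $(Cr)^{n-1}$. Use (9), integrate over the radius and sum over the $2^n$ values of $\hat v$. Together with the trivial bound one, this gives
$$\int e^{-pH/4}dv\le e^{Cn}\vartheta^{-(n-1)/2}.$$

For a lower bound, write $v=g/|g|$ with $g$ standard Gaussian. The event $\max_i|g_i-1|\le\vartheta^{-1/2}/4$ has probability at least $e^{-Cn}\vartheta^{-n/2}$. On it, $v$ is good, $m=1$ and $V\le Cn^{1-k}/\vartheta$. Hence
$$\int_{\rm good}e^{-2pH}dv\ge e^{-Cn}\vartheta^{-n/2}.$$
For good $v$, Lemma 1(b) gives $H/2\le U-U^*\le2H$. These bounds and (a) prove (b).

(c) and (d). We distinguish three cases.

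*The case $\tau=0$.* The lower bound for $Z$ follows from Jensen's inequality and Lemma 1(a). For the upper bound, restrict to good $v$, where $U\ge(a-C\varepsilon^2)M$, and apply Lemma 2(a). The density of $v$ is at most $1/Z=e^{o(n)}$, so Lemma 2(c) gives (d).

*The case $0<\tau<\infty$.* Let $\mathcal A=\{v\text{ good},\ pH\le C_0n\}$, with $C_0$ large. By (a) and (b), $Q(\mathcal A)\to1$. Lemma 2(c) with $f(z)=z^{2k}$ gives $Q_\tau(\mathcal A)\to1$. On $\mathcal A$ we have $pU=\tau n^kM+o(n)$.

The normalizing constants of the two measures therefore agree up to $e^{o(n)}$, which proves (c). It also follows that $Q(B)\le e^{o(n)}Q_\tau(B)+o(1)$ for all $B$. This proves (d), and shows that $n^{k-1}M$ converges in probability to a constant.

*The case $\tau=\infty$.* Part (c) follows from (b) and $U^*\sim an^{1-k}$. Also $pH=O_P(n+\log p)$ by (b). Thus $|v-\hat v|\to0$ by (9). If $\gamma=\infty$, the same bound gives $m^2\to1$. If $\mu$ is symmetric, the signs are independent and uniform, so $m\to0$.

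It remains to treat asymmetric $\mu$ with $\gamma<\infty$. Here $\log p=o(n)$. Let $Q_H\propto e^{-pH}dv$. The arguments for (a) and (b) show that $\mathcal A$ has probability tending to one under both $Q$ and $Q_H$. On $\mathcal A$, Lemma 1(b) gives $p(U-U^*)=pH+o(n)$. Consequently,
$$Q(B)\le e^{o(n)}Q_H(B)+o(1).$$

Under $Q_H$, the signs have the Curie–Weiss law, with weight $\exp\{n(\gamma+o(1))m^2/2\}$. By Stirling's formula, $m$ is exponentially concentrated near the maximizers of
$$\frac{\gamma m^2}2-\frac{1+m}2\log(1+m)-\frac{1-m}2\log(1-m).$$
These are $\pm m_\gamma$, which proves (d).

(e) By (4), it suffices to consider $N=p\,\partial_\theta(U-U^*)$. We have $|N|\le Cp$ for all $v$, and $|N|\le CpH\le CpM$ for good $v$. By (a) and (b),
$$E^Q|N|\le C\min\{pn^{1-k},\,n+\log p\}+o(1).$$
Pass to a subsequence along which $p/n^2$ converges in $[0,\infty]$. The bound is $o(\sqrt p)$ unless $k=2$ and the limit is finite and positive.

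In that case $nM$ converges in probability to a constant, as shown above. By Lemma 1(b), so does $N/n$. Parts (a) and (b) make $N/n$ uniformly integrable. Thus $E^Q|N-E^QN|=o(n)=o(\sqrt p)$. ∎

**Lemma 4.** *Uniformly over good $v$, a vector $\xi\sim\mu_v$ has the following properties.*

*(a) For unit vectors $w$ and symmetric matrices $B$,*
$$P(|w^\top\xi|>z)\le Ce^{-cz^2},\qquad\operatorname{Var}(\xi^\top B\xi)\le C\|B\|_F^2.$$
*Also $P(|\xi|^2>z)\le Ce^{-cz}$ for $z\ge2n$.*

*(b) For a matrix $\mathcal E$ with $\|\mathcal E\|\le C\varepsilon^2$ and $\|\mathcal E\|_1\le C\varepsilon$,*
$$E_v\xi\xi^\top=I+(\ell-1)vv^\top+\frac{\kappa_4(\ell-1)}2\operatorname{diag}(v_i^2)+\mathcal E.$$

*(c) The variable $v^\top\xi$ converges in law to $N(0,x)$.*

*(d) Let $W'$ be a sum of $p$ or $p-1$ independent matrices $\xi\xi^\top$, where each vector has law $\mu_v$ or $N(0,I)$. Then $\|W'_\perp/p-I\|\le\varepsilon$ except with negligible probability. If all the vectors have law $\mu_v$, then $W'$ is regular except with negligible probability.*

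*Proof.* Under $\mu^{\otimes n}$, the first bound in (a) is the sub-Gaussian Chernoff bound. The Hanson–Wright inequality (Rudelson and Vershynin, 2013) states that
$$P(|\xi^\top B\xi-\operatorname{tr}B|>z)\le2\exp\big(-c\min\{z^2/\|B\|_F^2,\ z/\|B\|\}\big).$$
By (3), $d\mu_v/d\mu^{\otimes n}$ is bounded in $L^r$ for some fixed $r>1$. Hölder's inequality now proves (a). Lindeberg's central limit theorem under $\mu^{\otimes n}$, together with this uniform integrability, proves (c).

The Gaussian representation leading to (3) also describes $\mu_v$. First draw $h$ with density $e^{-A(h,v)}/r(v)$ relative to $N(0,\ell-1)$. Then draw independent coordinates with laws proportional to $e^{hv_iy}\mu(dy)$. Their conditional means and variances are
$$hv_i+O(|hv_i|^3)\qquad\text{and}\qquad1+\tfrac12\kappa_4h^2v_i^2+O(|hv_i|^3).$$
Every fixed moment of $h$ is bounded, and $Eh^2=\ell-1+O(\varepsilon^2)$. Since $\sum|v_i|^3\le\varepsilon$ and $\sum v_i^6\le\varepsilon^4$, part (b) follows.

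Finally, Bernstein's inequality on a $1/4$-net of the sphere gives
$$P(\|W'-EW'\|>p\varepsilon/2)\le2\cdot9^ne^{-cp\varepsilon^2}.$$
This is negligible, and (d) follows from (b) and (2). ∎

**Lemma 5.** *Uniformly over symmetric $W$ with $cp\le\lambda_1-\lambda_i\le Cp$ for $i\ge2$,*
$$S(W)\sim\frac{\Gamma(n/2)\,e^{\theta\lambda_1}}{\sqrt\pi\,\theta^{(n-1)/2}}\prod_{i\ge2}(\lambda_1-\lambda_i)^{-1/2}.$$
*If $v$ has density $e^{\theta v^\top Wv}/S(W)$, the law of $\lambda_1-v^\top Wv$ is within $o(1)$ in total variation of that of $\chi_{n-1}^2/(2\theta)$. Moreover, $S(W)\ge e^{\theta t-CL}$ for every positive semidefinite $W$ with $\lambda_1>t$.*

*Proof.* Let $w\in\mathbb R^{n-1}$ collect the coordinates of $v$ along the eigenvectors other than the first. Then
$$e^{-\theta\lambda_1}S(W)=\frac{\Gamma(n/2)}{\pi^{n/2}}\int_{|w|<1}\frac{\exp\{-\theta\sum_{i\ge2}(\lambda_1-\lambda_i)w_i^2\}}{\sqrt{1-|w|^2}}\,dw.$$
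Omitting the denominator and integrating over $\mathbb R^{n-1}$ gives the claimed value for this quantity, which is $e^{O(L)}$.

The region $|w|^2\ge1/2$ contributes at most $e^{-cp}$ to the display. Elsewhere, $(1-|w|^2)^{-1/2}=1+O(|w|^2)$. Under the normalized Gaussian weight, $E|w|^2=O(n/p)$. This proves both the asymptotic formula and the total variation statement. For the last claim, use $S(W)\ge S(tuu^\top)$ and apply the formula to $tuu^\top$. ∎

**Lemma 6.** *Uniformly over good $v$, $E_v\big(D(W)-e^{-\kappa_4/4}\big)^2\to0$.*

*Proof.* Fix $W'$ with $\|W'_\perp/p-I\|\le\varepsilon$, and let $\xi$ have law $\mu_v$ or $N(0,I)$. Put $G=(t-W'_\perp)^{-1}$ and $q=\xi_\perp^\top G\xi_\perp$, where $\xi_\perp$ is the projection of $\xi$ on $v^\perp$. The determinant lemma gives
$$D(W'+\xi\xi^\top)=D(W')\rho,\qquad0\le\rho\le1.$$
When $|\xi|^2\le cp$, with $c$ small, we have $q\le1/2$ and $\rho=\sqrt{1-q}$. By Lemma 4(a), this condition fails with probability $O(e^{-cp})$. The same lemma gives $Eq=O(n/p)$ and $\operatorname{Var}q=O(n/p^2)$. Taylor expansion about $Eq$ yields
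$$\bar\rho:=E\rho=\sqrt{1-Eq}+O(n/p^2),\qquad\operatorname{Var}\rho=O(n/p^2).\tag{10}$$

For Gaussian $\xi$, $Eq=\operatorname{tr}G$. For $\xi\sim\mu_v$, Lemma 4(b) and $\|p(x-1)G-I\|\le C\varepsilon$ give
$$Eq=\operatorname{tr}G+\frac{\kappa_4/2+o(1)}p.$$
Replacing one Gaussian column by a $\mu_v$ column therefore multiplies $\bar\rho$ by $1-(\kappa_4/4+o(1))/p$, uniformly in $W'$.

Replace the $p$ columns one at a time. Lemma 4(d) and $D\le e^{Cn}$ make the total contribution of exceptional $W'$ negligible. The initial mean is one, so $E_vD\to e^{-\kappa_4/4}$.

Now let $W'=W-\xi_p\xi_p^\top$. The Efron–Stein inequality, (10) and $\bar\rho\ge1/2$ give
$$\operatorname{Var}_vD\le p\,E_v\operatorname{Var}_v(D\mid W')\le C(n/p)E_vD^2+o(1).$$
Since $n/p\to0$ and $E_vD$ is bounded, the variance tends to zero. ∎

The next proof uses a covariance identity of Stein type. Its kernel is proportional to the zero-bias density of Goldstein and Reinert (1997). For earlier applications of Stein's method to local limit theorems, see Barbour, Röllin and Ross (2019).

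**Lemma 7.** *Assume (6). For each fixed $\eta>0$ and any Borel sets $B=B_n$ of good vectors,*
$$\sqrt p\,E^Q\big[D(W)e^{-\eta(\lambda_1-t)};\ \lambda_1>t,\ v\in B\big]=\frac{e^{-\kappa_4/4}}{2x\sqrt\pi\,\eta}\,Q(v\in B)+o(1).$$

*Proof.* Passing to a subsequence, assume that $Q(v\in B)\to q_0$. Write
$$\xi=\xi_p,\qquad W'=W-\xi\xi^\top,\qquad\Delta=\lambda_1(W)-\lambda_1(W'),\qquad Y=(v^\top\xi)^2.$$
Let $\bar Y=Y-E_vY$ and $\bar T=T-E_vT$, and let $Y_\infty$ have the law of $x\chi_1^2$.

*Step 1: the effect of one column.* Fix a good $v$ and a regular $W'$. Let $u'$ be the leading eigenvector of $W'$, and let $g\ge cp$ be its top spectral gap. The variational principle and the secular equation give
$$(u'^\top\xi)^2\le\Delta\le|\xi|^2,\qquad\Delta\,(1-|\xi|^2/g)\le(u'^\top\xi)^2.$$
By Lemma 4, $(Y,\Delta)$ converges in law to $(Y_\infty,Y_\infty)$, uniformly in $v$ and $W'$. Moreover,
$$P(\Delta>z)\le P\big(2(u'^\top\xi)^2>z\big)+P\big(|\xi|^2>\max\{z,g/2\}\big)\le Ce^{-cz}.$$

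Define
$$K_n(z)=E_v[\bar Y\mathbf 1\{\Delta>z\}\mid W'],\qquad K(z)=E[(Y_\infty-x)\mathbf 1\{Y_\infty>z\}].$$
Both functions vanish for $z<0$ and are bounded in absolute value by $Ce^{-cz}$ for $z\ge0$. The limit law is continuous, so $K_n\to K$ uniformly in $z$. Combining these facts and decreasing $c$, we have
$$|K_n(z)-K(z)|\le o(1)e^{-c|z|}.\tag{11}$$
Integration by parts shows that $K/(2x^2)$ is the density of $x\chi_3^2$.

*Step 2: a covariance identity.* Exchangeability of the columns given $v$ implies
$$J_n(s):=E^Q\Big[\frac{\bar T}{\sqrt p}D(W);\ \lambda_1>t+s,\ v\in B\Big]=\sqrt p\,E^Q\big[\bar YD(W);\ \lambda_1>t+s,\ v\in B\big].$$
The first expression is bounded uniformly in $s$, by Cauchy–Schwarz and Lemma 6.

Given a good $v$, the variable $\bar T/\sqrt p$ converges in law to $N(0,2x^2)$, uniformly in $v$. By (6) and Lemmas 3(e) and 5,
$$\lambda_1-t-\bar T=\Big(\lambda_1-T-\frac{n-1}{2\theta}\Big)+(E_vT-E^QT)=o_P(\sqrt p).$$
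Using Lemma 6 again, we conclude that for each fixed $s$,
$$J_n(s)\to J:=q_0e^{-\kappa_4/4}x/\sqrt\pi.\tag{12}$$

In the second expression for $J_n$, restricting to regular $W'$ causes a negligible error. On that event $D(W)=D(W')\rho$. By (10) and Cauchy–Schwarz, replacing $\rho$ by $\bar\rho$ causes an error $O(\sqrt{n/p})$. Here we use $E_v[D(W');W'\text{ regular}]\le2E_vD(W)\le C$.

Introduce the finite measure
$$\Pi_n(dz)=\sqrt p\,E^Q\big[D(W')\bar\rho;\ \lambda_1(W')-t\in dz,\ W'\text{ regular},\ v\in B\big],$$
and put $C_n=\sup_s\Pi_n([s,s+1])$. By (11), uniformly in $s$,
$$J_n(s)=(K*\Pi_n)(s)+o(1+C_n).\tag{13}$$
The kernel $K$ is nonnegative and bounded away from zero on $[1,2]$. Hence (13) gives $cC_n\le C+o(C_n)$, so $C_n$ is bounded.

*Step 3: deconvolution.* The kernel $K$ is continuous and decays exponentially. By (12) and (13), every vague limit $\Pi$ of $\Pi_n$ therefore satisfies $K*\Pi\equiv J$.

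Convolve this identity with the density of $x\chi_1^2$. The normalized kernel becomes the density of $x\chi_4^2$, which is a fundamental solution of $(1+2x\,d/dz)^2$. Applying this operator in the sense of distributions gives $\Pi(dz)=J\,dz/(2x^2)$. Thus $\Pi_n$ converges vaguely to this measure.

Finally, put $f(z)=e^{-\eta z}\mathbf 1\{z>0\}$ and $\tilde f(z)=Ef(z+Y_\infty)$. The function $\tilde f$ is continuous and decays exponentially in both directions. Since $f$ has bounded variation, Step 1 also gives
$$\big|E_v[f(z+\Delta)\mid W']-\tilde f(z)\big|\le o(1)e^{-c|z|}.$$
Making the same replacements as in Step 2, we find that the quantity in the lemma equals $\int\tilde f\,d\Pi_n+o(1)$. It converges to $J/(2x^2\eta)$, as required. ∎
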